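\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}

\title{Stable Equilibria of Noisy Top-1 Competition Nearly Match the Best Routing in Hindsight for Many Narrow Experts and Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The competition mechanism of CompeteSMoE routes a token to the experts whose outputs have the largest norms. It was proposed to prevent representation collapse and to match the best routing in hindsight. Its guarantees, however, concern a global maximum likelihood estimator and do not say where training ends. We prove both properties for the equilibria of training in one model: a single layer of $N$ experts of width $r$ with optimal encoders, one active expert per token, the population squared loss, and a centered Gaussian target with any positive definite covariance. No balancing loss is used. Let $\lambda_1$ be the top eigenvalue of the covariance, let $\eps\le10^{-3}$ and $\log N\ge\eps^{-3}$, and add Gumbel noise of scale $\lambda_1/\eps$ to the squared norms. Then \emph{every} stable equilibrium attains a fraction $1-O(\eps)$ of the largest improvement over a single expert that any $N$ experts of this width and any routing can attain, up to an additive $2\lambda_1\log N/\eps$. A linear router attains at most $2\lambda_1\log N$ in total. When $\eps\to0$ and the additive term is negligible, competition is asymptotically optimal, every expert receives a fraction at least $N^{-1-o(1)}$ of the tokens, and the noise rarely changes the winner. If the top eigenvalue has multiplicity at least $Nr$, we also show, for every $N\ge2$ and without noise, that the training flow approaches orthogonal, equally loaded and exactly optimal experts from almost every initialization.
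\end{abstract}

\section{Introduction}

A sparse mixture of experts (SMoE) stores many experts and applies only a few of them to each token \cite{shazeer,fedus}. The additional parameters help only if the experts become different and are all used. Training can fail on either count, which is known as representation collapse \cite{chi,pham}. The usual remedy is an auxiliary balancing loss.

Pham et al.\ \cite{pham} proposed to let the experts compete, with the largest output norms winning the token. They argued that this addresses collapse and does as well as the optimal routing in hindsight. Their theorems, and those of the sequel \cite{compete25}, give rates for the global maximizer of a well-specified likelihood. Collapse, in contrast, is a failure of optimization. An expert that wins few tokens receives little training and may never recover, and several experts may settle on the same features. A result about the global optimum cannot exclude these outcomes.

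We study the states in which training can settle. We consider experts whose hidden width is smaller than the output dimension, and we assume that their encoders are trained to optimality. The expert with the largest norm is then the one with the smallest error. What remains is a nonconvex problem over $N$ subspaces. Problems of this type, like $k$-means, are known for poor local optima on clustered data \cite{jin,qian,wang}. We show that Gaussian targets behave differently when $N$ is large.

Our contributions are as follows. First, for Gaussian targets, large $N$ and noisy top-1 competition, we prove an oracle inequality that compares every stable equilibrium with the best experts and routing in hindsight. Its leading constant tends to one, it has an additive term of order $\lambda_1\log N/\eps$, and it needs no over-parameterization. Second, when the additive term is small, we deduce that no stable equilibrium has dead experts or substantial redundancy. Third, we show that a local search reaches the oracle inequality from any initialization in polynomially many steps. Lastly, when the top of the spectrum is flat, we prove global convergence of the noiseless training flow for every $N\ge2$.

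\section{Background}\label{sec:background}

Appendix~\ref{app:notation} lists the notation. An SMoE layer has experts $g_1,\dots,g_N$ with values in $\R^d$ and a rule that selects among them. We treat top-1 routing, as in the Switch Transformer \cite{fedus}: the output on a token $x$ is $g_I(x)$ for one index $I$. A \emph{linear router} takes $I$ to maximize one of $N$ affine scores. \emph{Competition} takes $I$ to maximize $\|g_i(x)\|$ and has no routing parameters.

The \emph{load} of expert $i$ is $m_i=\Pr(I=i)$. Collapse takes two forms. Experts can be \emph{dead}, with loads far below $1/N$. They can also be \emph{redundant}, in the sense that a much smaller layer would do as well. Table~\ref{tab:compare} compares the closest guarantees with ours, and Section~\ref{sec:related} discusses them further.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Routing & Data & Guarantee applies to\\
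\midrule
\cite{pham,compete25} & competition & well-specified mixture & global likelihood maximizer\\
\cite{chen,kawata} & learned router & planted clusters & training from a random start\\
\cite{liao} & dense sigmoid router & orthonormal teacher & over-parameterized random start\\
\cite{wang} & largest projection & union of subspaces & a start near the true clustering\\
\midrule
Theorem~\ref{thm:main} & noisy competition & Gaussian, any covariance & all stable equilibria, large $N$\\
\bottomrule
\end{tabular}
\caption{Guarantees for training mixtures of experts.}\label{tab:compare}
\end{table}

\section{Competition among Narrow Experts}\label{sec:model}

\subsection{Experts and Routing}

The target is $y=f(x)\in\R^d$, and the risk of a layer is $\E\|y-g_I(x)\|^2$. Fix $1\le r<d$ and $N\ge2$. An expert of \emph{width} $r$ has the form $g_i(x)=V_ia_i(x)$. Here the encoder $a_i$ takes values in $\R^r$, and the decoder $V_i\in\R^{d\times r}$ has, without loss of generality, orthonormal columns. With $P_i=V_iV_i^\top$,
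\begin{equation}\label{eq:pyth}
\|y-g_i(x)\|^2=\|y\|^2-\|P_iy\|^2+\|a_i(x)-V_i^\top y\|^2 .
\end{equation}
Thus $a_i=V_i^\top f$ is an optimal encoder, whichever tokens the expert receives.

\emph{We assume that the trained experts always use this encoder.} This holds by construction in a tied autoencoder, where $f(x)=x$. For two-layer linear experts and a linear $f$, or more generally when the encoders can represent $V^\top f$, it models encoders that are trained much faster than the decoders. A similar two-timescale reduction is used in \cite{bietti}. Under this assumption $g_i(x)=P_iy$, and by \eqref{eq:pyth} the score
\[
s_i=\|g_i(x)\|^2=y^\top P_iy
\]
ranks the experts by their errors.

We use a noisy gate, in the spirit of \cite{shazeer}. It adds independent Gumbel variables of scale $1/\beta$ to the scores and selects the largest result. Expert $i$ then wins with probability
\begin{equation}\label{eq:gate}
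p_i(y)=\frac{e^{\beta s_i}}{\sum_{k=1}^Ne^{\beta s_k}},\qquad\text{so that}\qquad m_i=\E p_i .
\end{equation}
Removing the noise at test time can only lower the risk.

\subsection{Training Dynamics and Stability}

On each token, the winner alone takes a gradient step on its squared error, and the selection is not differentiated. The mean dynamics is
\begin{equation}\label{eq:flow}
\dot V_i=(I_d-P_i)\,\E[p_i\,yy^\top]\,V_i ,\qquad i=1,\dots,N.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\E yy^\top$. Up to a factor of two, \eqref{eq:flow} is gradient ascent on
\[
\Phi(P_1,\dots,P_N)=\frac1\beta\,\E\log\sum_{k=1}^Ne^{\beta s_k}-\sum_{j\le r}\lambda_j .
\]

We need only a weak form of stability, in which one neuron of one expert is rotated. Take unit vectors $u\in\operatorname{range}P_i$ and $e\in\ker P_i$, and put $u_\theta=u\cos\theta+e\sin\theta$. Let $\varphi(\theta)$ be the value of $\Phi$ when $P_i$ is replaced by $P_i-uu^\top+u_\theta u_\theta^\top$. Fix a number $\kappa\ge\lambda_1$; the default choice is $\kappa=\lambda_1$.

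\begin{definition}\label{def:stable}
Expert $i$ is \emph{stable} if $|\varphi'(0)|\le\kappa m_i/r$ and $\varphi''(0)\le\kappa m_i/r$ for all such $u$ and $e$. A configuration is stable if all its experts are.
\end{definition}

Every critical point of $\Phi$ with a negative semidefinite Hessian is stable. This includes every local maximum of $\Phi$ and every Lyapunov-stable equilibrium of \eqref{eq:flow}.

\section{Optimization Guarantee of the Competition Mechanism}\label{sec:theory}

\textbf{Problem setting.} From now on $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Except in Theorem~\ref{thm:exact}, we fix
\[
0<\eps\le10^{-3},\qquad \beta=\eps/\kappa .
\]
The letters $C$ and $c_0$ denote positive universal constants, and $C$ may change from line to line.

\textbf{The hindsight benchmark.} The best single expert has risk $\sum_{j>r}\lambda_j$. The \emph{gain} of a layer is the amount by which it improves on this:
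\[
\G=\sum_{j>r}\lambda_j-\E\|y-g_I(x)\|^2 .
\]
Let $\G_*$ be the largest gain over all choices of $N$ experts of width $r$ and all routings. The encoders are arbitrary here, and the routing may see the target. To describe $\G_*$, consider the convex hull of the rank-$r$ projections,
\[
\mathcal Q=\{Q=Q^\top:\ 0\preceq Q\preceq I_d,\ \tr Q=r\},
\]
and define
\begin{equation}\label{eq:Gamma}
c(Q)=\sum_{j\le r}\lambda_j-\tr\Sigma Q,\quad v(Q)=\tr(Q-Q^2),\quad
\Gamma(\ell)=\max_{Q\in\mathcal Q}\Big\{2\lambda_r\sqrt{\ell\,v(Q)}-c(Q)\Big\}.
\end{equation}
If $Q$ is the average of the $P_i$, then $v(Q)$ is their variance in Frobenius norm and $c(Q)\ge0$ is their average excess risk as single experts. So $\Gamma$ trades diversity against individual accuracy.

\begin{theorem}[Limits of Routing]\label{thm:upper}
Consider any top-1 layer of width-$r$ experts, and let $H=\sum_im_i\log(1/m_i)\le\log N$.
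\begin{itemize}
\item[(a)] Under any routing, $\G\le(1+15\eps)\Gamma(H)+\kappa H/\eps$.
\item[(b)] Suppose the routing is a linear router applied to $y$, or to a centered Gaussian vector of which $y$ is a linear function. Then $\G\le2\lambda_1H$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, is an entropy argument of the kind used in rate--distortion theory. Our main result shows that stability alone is enough to nearly attain the bound in (a).

\begin{theorem}[Stable Equilibria]\label{thm:main}
Let $\log N\ge\eps^{-3}$. Under the gate \eqref{eq:gate}, every stable configuration satisfies
\begin{equation}\label{eq:main}
\G\ \ge\ (1-200\eps)\,\Gamma(\log N)-\frac{\kappa\log N}{\eps}\ \ge\ (1-215\eps)\,\G_*-\frac{2\kappa\log N}{\eps}.
\end{equation}
It suffices that one expert with load at most $1/N$ is stable.
\end{theorem}

The proof is in Appendix~\ref{app:main}. No relation among $N$, $r$ and $d$ is required beyond $r<d$, and the benchmark has as many experts as the trained layer. For $\kappa=\lambda_1$ and fixed $\eps$, the additive term has the order of the bound in Theorem~\ref{thm:upper}(b) on the entire gain of a linear router. When much more than this can be gained, collapse is ruled out.

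\begin{theorem}[No Collapse]\label{thm:collapse}
Let $\log N\ge\eps^{-3}$ and $\Gamma(\log N)\ge\kappa\log N/\eps^2$. Every stable configuration has the following properties.
\begin{itemize}
\item[(a)] It is nearly optimal: $\G\ge(1-C\eps)\G_*$.
\item[(b)] No expert is dead: $m_i\ge N^{-1-C\eps}$ for every $i$.
\item[(c)] The experts are not redundant: for $0<\alpha\le1$, every top-1 layer with at most $N^\alpha$ experts of width $r$ has gain at most $(1+C\eps)\sqrt\alpha\,\G$.
\item[(d)] The noisy gate selects an expert of largest norm with probability at least $1-C\eps$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. Along any sequence of problems with
\begin{equation}\label{eq:regime}
N\to\infty\qquad\text{and}\qquad \frac{\Gamma(\log N)}{\lambda_1\log N}\to\infty,
\end{equation}
we may take $\kappa=\lambda_1$ and let $\eps\to0$ slowly. Then $\G\sim\G_*\sim\Gamma(\log N)$ at every stable configuration, while linear routers gain only $o(\G_*)$.

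A few large eigenvalues can make the additive term dominate. A shared expert removes this dependence on $\lambda_1$.

\begin{corollary}[Shared Expert]\label{cor:shared}
Let $\log N\ge\eps^{-3}$ and $r_0=\#\{j:\lambda_j>2\lambda_r\}$. Suppose all experts share the top $r_0$ principal directions. Suppose their remaining $r-r_0$ directions form a stable configuration for the problem on the orthogonal complement, with $\kappa=2\lambda_r$. Then
\[
\G\ge(1-215\eps)\,\G_*-6\lambda_r\log N/\eps ,
\]
where $\G_*$ is still the unrestricted optimum.
\end{corollary}

The proof is in Appendix~\ref{app:shared}.

\textbf{Reaching the guarantee.} Under \eqref{eq:flow}, an expert with a tiny load moves slowly. The following local search avoids this by using steps of fixed size. Choose an expert with load at most $1/N$. If it is stable, stop. Otherwise take a pair $(u,e)$ that violates Definition~\ref{def:stable}, and rotate by the angle $\pm c_0/r$ that gives the larger $\Phi$. Repeat with the same expert until its load exceeds $1/N$, and then choose again.

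\begin{theorem}[Local Search]\label{thm:search}
Let $\log N\ge\eps^{-3}$, and let $c_0$ be a small enough universal constant. From every initialization, the local search stops after at most $CNr^7(r+\log N)^2/\eps^2$ rotations, at a configuration that satisfies \eqref{eq:main}.
\end{theorem}

The proof is in Appendix~\ref{app:search}. The initial experts may all be identical.

Our last result needs neither noise nor a large $N$, but restricts the spectrum. Let $V=(V_1,\dots,V_N)\in\R^{d\times Nr}$, let $\Pi$ project onto the top eigenspace of $\Sigma$, and put $\Vol=\det(V^\top\Pi V)\in[0,1]$.

\begin{theorem}[Exact Orthogonalization]\label{thm:exact}
Let $N\ge2$, $Nr\le d$ and $\lambda_1=\lambda_{Nr}$. In \eqref{eq:flow}, let $p_i$ be the noiseless top-1 gate, or the softmax of $\beta\|g_i\|$, or the softmax of $\beta\|g_i\|^2$, with any $\beta>0$. Suppose that $\Vol>0$ initially, which holds for almost every initialization. Then $\Vol$ is nondecreasing and tends to $1$. Moreover, $V^\top V\to I_{Nr}$, every load tends to $1/N$, and the gain under noiseless top-1 routing tends to $\G_*$.
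\end{theorem}

The proof is in Appendix~\ref{app:exact}. In this setting competition makes the experts orthogonal, although the loss contains no penalty for similarity.

\section{Related Work}\label{sec:related}

\subsection{Sparse Mixture of Experts}

Routing by output norm, and the questions studied here, come from \cite{pham}. Routing by internal activation norms appears in \cite{lv}. Kariyama and Koyama \cite{kariyama} let experts compete on the task loss. They observe nearly equal loads, and they find the winner hard for a linear router to predict. Theorems~\ref{thm:collapse}(b) and~\ref{thm:upper}(b) are consistent with these observations, although our model is much simpler.

Statistical analyses of competition \cite{pham,compete25} and of top-$K$ routers \cite{nguyen26,ghosh} bound the error of estimators and leave their computation aside. Analyses of training \cite{chen,kawata,liao} follow a trajectory from random initialization on data with planted structure. They treat learned routers and nonlinear feature learning, which we do not. We know of no earlier result that compares all stable equilibria of a sparse layer with the best routing in hindsight, with a leading constant tending to one.

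\subsection{Competitive Learning}

Winner-take-all learning is classical \cite{rumelhart}. With subspaces as units it is known as local PCA or $K$-subspaces \cite{kambhatla,bradley}, and \eqref{eq:flow} is a gated form of Oja's rule \cite{oja}. The potential $\Phi$, and the use of its Hessian to detect splitting, come from deterministic annealing \cite{rose}. For one expert, the absence of poor local optima is due to Baldi and Hornik \cite{baldi}. For $K$-subspaces, the closest results give local convergence \cite{wang} and recovery by the global optimum \cite{liu} on planted data. Global convergence of gradient EM on a single Gaussian is proved in \cite{xu}, in a setting where the components should merge. Here they must separate.

Our main tool combines two known arguments. One is the proof of Pr\'ekopa's theorem through a variance inequality \cite{bl}. The other is the improvement of that inequality for even functions, due to Cordero-Erausquin, Fradelizi and Maurey \cite{cfm}; see also \cite{cr}. The improvement is what gives the leading constant one. Theorem~\ref{thm:exact} uses Anderson's monotonicity under shifts \cite{anderson} in the way \v{S}id\'ak did \cite{sidak}.

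\section{Examples}

Let $k\le\min(r,d-r)$. Take $Q$ diagonal in an eigenbasis of $\Sigma$, with $r-k$ entries equal to $1$ followed by $2k$ entries equal to $1/2$. This gives
\begin{equation}\label{eq:window}
\Gamma(\ell)\ge\lambda_r\sqrt{2k\ell}-\tfrac k2(\lambda_{r-k+1}-\lambda_{r+k}).
\end{equation}
In the following examples $N\to\infty$, $\log N=o(r)$ and $d\ge2r$, and $\eps\to0$ slowly.

\textbf{Isotropic targets.} For $\Sigma=I_d$ the maximum in \eqref{eq:Gamma} is attained at $Q=(r/d)I_d$, and \eqref{eq:regime} holds. Every stable configuration gains $(2+o(1))\sqrt{r(1-r/d)\log N}$. A linear router gains at most $2\log N$.

\textbf{A sloping spectrum.} Let $\lambda_j=2-j/d$ and $d=2r$. If the routing ignores the token, all experts have the same unique optimal subspace. The configuration in which they all use it is an equilibrium of \eqref{eq:flow} with zero gain. Taking $k=\lceil d^{2/3}(\log N)^{1/3}\rceil$ in \eqref{eq:window} gives $\Gamma(\log N)\gtrsim d^{1/3}(\log N)^{2/3}$, so \eqref{eq:regime} holds. The collapsed equilibrium is therefore unstable, and all stable ones are asymptotically optimal.

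\textbf{Power laws.} Let $\lambda_j=j^{-\gamma}$ for a fixed $\gamma>0$. Apply \eqref{eq:window} to the reduced problem of Corollary~\ref{cor:shared}, with $k$ a small multiple of $r^{2/3}(\log N)^{1/3}$. By Theorem~\ref{thm:main}, the gain is at least of order $\lambda_rr^{1/3}(\log N)^{2/3}$, which dominates $\lambda_r\log N$. With the shared expert, all stable configurations are again asymptotically optimal.

\section{Conclusion}

For narrow experts with optimal encoders and Gaussian targets, in the regime \eqref{eq:regime}, every stable equilibrium of noisy top-1 competition is asymptotically as good as the best layer in hindsight and has no dead expert. In this model, distilling the competition into a linear router would lose almost all of that gain.

The results have several limits. The threshold $\log N\ge\eps^{-3}$ is far above practical sizes, so Theorems~\ref{thm:main} and~\ref{thm:collapse} should be read as asymptotic in $N$. We work with the population loss, and our step bound is for a local search; we prove no such bound for stochastic gradient descent. Computing the scores still requires every encoder. Several active experts, non-Gaussian targets, and the noiseless gate with a general covariance remain open.

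\appendix

\section{Summary of Notation}\label{app:notation}

\begin{center}\small
\begin{tabular}{cl}
\toprule
Symbol & Description\\
\midrule
$N,\ r,\ d$ & Number of experts, expert width, output dimension\\
$y=\Sigma^{1/2}z$ & Target, with $z$ standard Gaussian\\
$\kappa,\ \beta,\ \rho$ & Upper bound on $\lambda_1$; $\beta=\eps/\kappa$; $\rho=1-2\eps$\\
$P_i,\ s_i,\ p_i,\ m_i$ & Projection, score, winning probability and load of expert $i$\\
$\G,\ \G_*,\ \Phi$ & Gain, optimal gain, potential\\
$\mathcal Q,\ c,\ v,\ \Gamma$ & Defined in and before \eqref{eq:Gamma}\\
$\E_\pi$ & Expectation given that a fixed expert wins: $\E_\pi[\,\cdot\,]=\E[p_i\,\cdot\,]/m_i$\\
$q,\ B$ & $q=y^\top(P-Q)y=z^\top Bz$, with $B=\Sigma^{1/2}(P-Q)\Sigma^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:theory}}

The statements are invariant under rescaling $y$. In Appendices~\ref{app:upper}--\ref{app:shared} we normalize $\lambda_r=1$, so that $\kappa\ge1$ and $\beta\le\eps$. We write $I$ for the identity matrix.

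We repeatedly use the following consequence of the Brascamp--Lieb inequality \cite{bl}. Let $\nu\propto e^{-W}$ be a probability measure on a convex set, with $\nabla^2W\succeq\varrho I$ for some $\varrho>0$. Then
\begin{equation}\label{eq:poincare}
\Var_\nu\psi\le\varrho^{-1}\E_\nu\|\nabla\psi\|^2
\end{equation}
for smooth $\psi\in L^2(\nu)$. In particular, the covariance of $\nu$ is at most $I/\varrho$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The function $\sqrt{\ell\,v(Q)}$ is jointly concave in $(\ell,Q)$. Hence $\Gamma$ is concave and nondecreasing, with $\Gamma(0)=0$. Together with $c\ge0$, this gives
\begin{equation}\label{eq:scale}
\sqrt t\,\Gamma(\ell)\le\Gamma(t\ell)\le t\,\Gamma(\ell)\qquad(t\ge1).
\end{equation}
For a rank-$r$ projection $P$ and $Q\in\mathcal Q$, define $q$ and $B$ as in Appendix~\ref{app:notation}. Then $\E q=c(Q)-c(P)$, $\Var q=2\|B\|_F^2$ and $\|B\|_{\rm op}\le\kappa$.

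\begin{lemma}\label{lem:basic}
Let $\bar c=c(P)+c(Q)$ and $\delta=r-\tr PQ=\frac12\big(\|P-Q\|_F^2+v(Q)\big)$.
\begin{itemize}
\item[(a)] $\|B\|_F^2\le\|P-Q\|_F^2+4\kappa\bar c$.
\item[(b)] The matrices $M_1=P(I-Q)P$ and $M_2=(I-P)Q(I-P)$ satisfy $0\preceq M_j\preceq I$, $\tr M_j=\delta$ and $\tr\Sigma M_j\ge\delta-2\bar c$.
\item[(c)] Let $p(y)\in[0,1]$ have mean $m>0$, and let $\E_\pi=\E[p\,\cdot\,]/m$. For $0<\sigma\le\beta$,
\[
\E_\pi q-\E q\le\sigma^{-1}\log(1/m)+\sigma\|B\|_F^2/\rho .
\]
\end{itemize}
\end{lemma}

\subsubsection{Main Proof}

\textbf{Part (a).} Let $p_i(y)$ be the conditional probability that the routing selects expert $i$, and discard experts with zero load. By \eqref{eq:pyth}, for every $Q\in\mathcal Q$,
\[
\G\le\sum_i\E[p_i\,y^\top(P_i-Q)y]-c(Q).
\]
Fix $\sigma\in(0,\beta]$ and put $\sigma'=(1+3\eps)\sigma$. Lemma~\ref{lem:basic}(a) and (c) give
\[
\G\le\frac H\sigma+5\eps c(Q)+\sum_im_i\Big[\sigma'\|P_i-Q\|_F^2-(1-5\eps)c(P_i)\Big].
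\]
Choose $Q$ to maximize $\sigma'v(Q)-(1-5\eps)c(Q)$ over $\mathcal Q$. The derivative towards $P_i$ is nonpositive, so
\[
-2\sigma'\langle Q,P_i-Q\rangle\le(1-5\eps)\big(c(P_i)-c(Q)\big).
\]
Since $\|P_i-Q\|_F^2=v(Q)-2\langle Q,P_i-Q\rangle$, each bracket is at most $\sigma'v(Q)-(1-5\eps)c(Q)$. Therefore
\[
\G\le\inf_{0<\sigma\le\beta}\ \max_{Q\in\mathcal Q}\Big\{\frac H\sigma+(1+3\eps)\sigma v(Q)-(1-10\eps)c(Q)\Big\}.
\]
The expression is continuous, convex in $\sigma$ and concave in $Q$, and $\mathcal Q$ is compact and convex. By the minimax theorem we may exchange the two operations. For $a\ge0$ we have $\inf_{0<\sigma\le\beta}(H/\sigma+a\sigma)\le2\sqrt{aH}+H/\beta$. With \eqref{eq:scale}, we obtain
\[
\G\le(1-10\eps)\,\Gamma\Big(\frac{(1+3\eps)H}{(1-10\eps)^2}\Big)+\frac H\beta
\le\frac{1+3\eps}{1-10\eps}\,\Gamma(H)+\frac{\kappa H}\eps .
\]
The first coefficient is at most $1+15\eps$.

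\textbf{Part (b).} Write $y=Az$, where $z$ is standard Gaussian and the router is affine in $z$. Each routing cell is convex. By \eqref{eq:poincare}, the covariance of $z$ given cell $i$ is at most $I$. Let $\mu_i$ be the conditional mean. Jensen's inequality gives $e^{\|\mu_i\|^2}\le m_i^{-1}\E e^{\langle\mu_i,z\rangle}$, so $\|\mu_i\|^2\le2\log(1/m_i)$. The conditional mean of $\|P_iy\|^2$ is thus at most $\sum_{j\le r}\lambda_j+2\lambda_1\log(1/m_i)$. Averaging over the cells and using \eqref{eq:pyth} proves the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:basic}}

Let $S_+$ and $S_-$ be the positive and negative parts of $\Sigma-I$. Since $\lambda_r=1$,
\[
c(Q)=\tr S_+(I-Q)+\tr S_-Q ,
\]
and both terms are nonnegative. The same holds for $P$.

(a) We have $\|B\|_F^2\le\tr\Sigma^2(P-Q)^2$ and $\Sigma^2\preceq I+2\kappa S_+$. Also
\[
(P-Q)^2\preceq2(I-P)^2+2(I-Q)^2\preceq2(I-P)+2(I-Q),
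\]
so $\tr S_+(P-Q)^2\le2\bar c$.

(b) The first two claims are immediate. For the third, $M_1\preceq P$ and $M_2\preceq2Q+2PQP\preceq2Q+2P$. Hence $\tr\Sigma M_j\ge\delta-\tr S_-M_j\ge\delta-2\bar c$.

(c) By Jensen's inequality, $\sigma(\E_\pi q-\E q)\le\log(1/m)+\log\E e^{\sigma(q-\E q)}$. If $b_j$ are the eigenvalues of $B$, the last term equals $\sum_j[-\frac12\log(1-2\sigma b_j)-\sigma b_j]$. Since $|\sigma b_j|\le\eps$, it is at most $\sigma^2\|B\|_F^2/\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof looks at a single expert $i$. Write $P,p,m$ for $P_i,p_i,m_i$, fix $Q\in\mathcal Q$, and set
\[
h=\beta\,\E_\pi(1-p)\in(0,\beta],\qquad \Delta=\E_\pi q-\E q .
\]
The number $h$ is the rate at which $\log m$ grows when a constant is added to the expert's score. The first lemma shows that stability forces $\Delta$ to be large.

\begin{lemma}\label{lem:stable}
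Let the expert be stable, and let $D\ge\max\{\log(1/m),\eps^{-3}\}$. Then
\begin{gather}
\Delta\ge(1-3\eps)h\big(\|B\|_F^2+v(Q)\big)+(1-12\eps)c(P)-(1+12\eps)c(Q)-9\eps D/h,\label{eq:stab}\\
c(P)+h\,v(Q)\le2c(Q)+3D/h.\label{eq:apriori}
\end{gather}
\end{lemma}

The second lemma holds in every configuration. It shows that an expert can have a small load and a large $\Delta$ only if its competitors score highly.

\begin{lemma}\label{lem:concave}
For $0\le\sigma\le\beta$,
\[
(1+\eps)\,h\,\big(\Phi+c(P)\big)\ \ge\ \log(1/m)-\eps^{-2}+\sigma\Delta-(1+6\eps)\sigma^2\|B\|_F^2 .
\]
\end{lemma}

When the two are combined with $\sigma$ close to $h$, the unknown quantities $\|B\|_F$ and $c(P)$ cancel to leading order.

\subsubsection{Main Proof}

Suppose the expert is stable and $D=\log(1/m)\ge\eps^{-3}$. Apply Lemma~\ref{lem:concave} with $\sigma=(1-9\eps)h$ and divide by $h$. Since $(1+6\eps)(1-9\eps)\le1-3\eps$, inequality \eqref{eq:stab} gives
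\begin{align*}
(1+\eps)\big(\Phi+c(P)\big)
&\ge(1-\eps)\frac Dh+(1-9\eps)\Big[\Delta-(1-3\eps)h\|B\|_F^2\Big]\\
&\ge(1-10\eps)\frac Dh+(1-12\eps)h\,v(Q)+(1-21\eps)c(P)-(1+3\eps)c(Q).
\end{align*}
Subtract $(1+\eps)c(P)$, and bound the remaining term $22\eps\,c(P)$ by \eqref{eq:apriori}:
\begin{align*}
(1+\eps)\Phi&\ge(1-76\eps)\Big(\frac Dh+h\,v(Q)\Big)-(1+47\eps)c(Q)\\
&\ge2(1-76\eps)\sqrt{D\,v(Q)}-(1+47\eps)c(Q).
\end{align*}
This holds for every $Q\in\mathcal Q$. Maximizing over $Q$ and using \eqref{eq:scale}, we obtain
\begin{equation}\label{eq:key}
\Phi\ge\frac{(1-76\eps)^2}{(1+\eps)(1+47\eps)}\,\Gamma(D)\ge(1-200\eps)\,\Gamma\big(\log(1/m)\big).
\end{equation}

Next, $\log\sum_ke^{\beta s_k}=\beta\sum_kp_ks_k+\sum_kp_k\log(1/p_k)$. Hence
\begin{equation}\label{eq:sandwich}
\G\le\Phi\le\G+\kappa\log N/\eps .
\end{equation}
Some expert has load at most $1/N$. If it is stable, then \eqref{eq:key} and \eqref{eq:sandwich} give the first inequality in \eqref{eq:main}. The second follows from Theorem~\ref{thm:upper}(a). \qed

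\subsubsection{Proof of Lemma~\ref{lem:stable}}

We first prove \eqref{eq:stab}. Since $\E q=c(Q)-c(P)$, it is equivalent to
\begin{equation}\label{eq:goal}
\E_\pi q\ge(1-3\eps)h\big(\|B\|_F^2+v(Q)\big)-12\eps\bar c-9\eps D/h .
\end{equation}
If $\delta=0$, then $Q=P$ and this is trivial. Assume $\delta>0$.

\textbf{Step 1: Averaging over rotations.} For $u,e$ as in Definition~\ref{def:stable}, let $\xi=\langle u,y\rangle$ and $\eta=\langle e,y\rangle$. The rotated score is $s_i-\xi^2+(\xi\cos\theta+\eta\sin\theta)^2$. Therefore
\[
\varphi'(0)=2m\,\E_\pi[\xi\eta],\qquad
\varphi''(0)=2m\,\E_\pi[\eta^2-\xi^2]+4\beta m\,\E_\pi[(1-p)\xi^2\eta^2].
\]
Stability thus gives
\begin{equation}\label{eq:pair}
|\E_\pi[\xi\eta]|\le\frac\kappa{2r},\qquad
\E_\pi[\xi^2-\eta^2]\ge2\beta\,\E_\pi[(1-p)\xi^2\eta^2]-\frac\kappa{2r}.
\end{equation}
Write $P-Q=M_1-M_2-M_3-M_3^\top$, where $M_3=PQ(I-P)$. The matrix $M_3$ has at most $r$ nonzero singular values, each at most one. Its left and right singular vectors lie in $\operatorname{range}P$ and $\ker P$. The first bound in \eqref{eq:pair} gives $2|\E_\pi\,y^\top M_3y|\le\kappa$.

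Now diagonalize $M_1=\sum_j\alpha_ju_ju_j^\top$ and $M_2=\sum_k\alpha'_ke_ke_k^\top$, with $u_j\in\operatorname{range}P$ and $e_k\in\ker P$. Sum the second bound in \eqref{eq:pair} over the pairs $(u_j,e_k)$ with weights $\alpha_j\alpha'_k/\delta$. The total weight is $\delta\le r$, so
\begin{equation}\label{eq:fourth}
\E_\pi q\ge\frac{2\beta}\delta\,\E_\pi\big[(1-p)(y^\top M_1y)(y^\top M_2y)\big]-2\kappa .
\end{equation}

\textbf{Step 2: Lower tails.} By \cite[Lemma 1]{lm}, for weights $w_j\ge0$ and $a>0$,
\[
\Pr\Big(\sum_jw_j(z_j^2-1)<-2\|w\|_2\sqrt a\Big)\le e^{-a}.
\]
Apply this to the eigenvalues of $\Sigma^{1/2}M_j\Sigma^{1/2}$, which are at most $\kappa$. Then $2\|w\|_2\sqrt a\le\eps\tr\Sigma M_j+\kappa a/\eps$. By Lemma~\ref{lem:basic}(b), outside an event of probability at most $2e^{-a}$, both $y^\top M_1y$ and $y^\top M_2y$ are at least
\[
\vartheta=\max\{0,\ (1-\eps)\delta-2\bar c-\kappa a/\eps\}.
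\]
Take $a=D+\log\frac{2\beta}{\eps h}$. The exceptional event has $\pi$-probability at most $2e^{-a}/m\le\eps h/\beta$, while $\E_\pi(1-p)=h/\beta$. Using $\vartheta^2/\delta\ge2\vartheta-\delta$ in \eqref{eq:fourth}, we get
\[
\E_\pi q\ge2(1-\eps)h\vartheta^2/\delta-2\kappa\ge2(1-3\eps)h\delta-8h\bar c-4h\kappa a/\eps-2\kappa .
\]

\textbf{Step 3: The error terms.} Since $h\le\beta$ and $D\ge\eps^{-3}$,
\[
ha\le\beta\big(D+\log(2/\eps)+1\big)\le2\beta D .
\]
As $h\le\eps/\kappa\le\eps$, it follows that $4h\kappa a/\eps+2\kappa\le8D+2\kappa\le9\eps D/h$ and $8h\bar c\le8\eps\bar c$. Lemma~\ref{lem:basic}(a) gives $2h\delta\ge h(\|B\|_F^2+v(Q))-4\eps\bar c$. This proves \eqref{eq:goal}.

Finally, Lemma~\ref{lem:basic}(c) with $\sigma=h/2$ gives $\Delta\le2D/h+h\|B\|_F^2/(2\rho)$. Comparing with \eqref{eq:stab},
\[
(1-12\eps)\big(c(P)+h\,v(Q)\big)\le(1+12\eps)c(Q)+(2+9\eps)D/h ,
\]
which implies \eqref{eq:apriori}. \qed

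\subsubsection{Proof of Lemma~\ref{lem:concave}}\label{app:concave}

\textbf{Step 1: A variance inequality for even functions.} Let $\nu\propto e^{-W}$ on $\R^d$, where $W$ is smooth and even and $\nabla^2W\succeq\rho I$. Let $\psi$ be smooth and even, with $\psi,\nabla\psi\in L^2(\nu)$. Then
\begin{equation}\label{eq:even}
\Var_\nu\psi\le\E_\nu\sup_{w\in\R^d}\Big\{2\langle\nabla\psi,w\rangle-\big\langle(\nabla^2W+\rho I)w,w\big\rangle\Big\}.
\end{equation}
We recall the argument of \cite{cfm}. Let $\mathcal L\phi=\tr\nabla^2\phi-\langle\nabla W,\nabla\phi\rangle$, and assume $\E_\nu\psi=0$. The functions $\mathcal L\phi$ with $\phi\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\nu)$ \cite{cfm}. By symmetrizing, we may approximate $-\psi$ with even $\phi$. Each $\partial_j\phi$ is then odd and has mean zero. Integration by parts and \eqref{eq:poincare} give
\[
\E_\nu(\mathcal L\phi)^2=\E_\nu\|\nabla^2\phi\|_F^2+\E_\nu\langle\nabla^2W\nabla\phi,\nabla\phi\rangle\ge\E_\nu\langle(\nabla^2W+\rho I)\nabla\phi,\nabla\phi\rangle .
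\]
Hence $\E_\nu\psi^2-\E_\nu(\psi+\mathcal L\phi)^2=2\E_\nu\langle\nabla\psi,\nabla\phi\rangle-\E_\nu(\mathcal L\phi)^2$ is at most the right side of \eqref{eq:even}. Letting $\mathcal L\phi\to-\psi$ proves \eqref{eq:even}.

\textbf{Step 2: A nearly concave path.} The variable $\zeta=\beta^{-1}\log(1/p)$ is positive and has mean $\Phi+c(P)$. Put $t=(1+\eps)\E\zeta$. We raise the expert's score and tilt the data at the same time. For $\tau\in[0,1]$, define
\begin{align*}
J(z,\tau)&=\log\Big(e^{\beta(s_i+\tau t)}+\sum_{k\ne i}e^{\beta s_k}\Big),\\
F(\tau)&=\log\E\exp\big(\beta(s_i+\tau t)-J(z,\tau)-\tau\sigma q\big).
\end{align*}
Then $F(0)=\log m$ and $F'(0)=th-\sigma\E_\pi q$.

Each score is a convex, even function of $z$. So $J$ is jointly convex in $(z,\tau)$ and even in $z$. Let $\nu_\tau\propto e^{-W_\tau}$, where
\[
W_\tau(z)=\tfrac12\|z\|^2-y^\top\big[(\beta-\tau\sigma)P+\tau\sigma Q\big]y+J(z,\tau).
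\]
The matrix in brackets is at most $\beta I$, and $\beta\kappa=\eps$. Therefore
\begin{equation}\label{eq:convex}
\nabla^2W_\tau\succeq\rho I+\nabla_z^2J\succeq\rho I .
\end{equation}
The integrands have Gaussian tails uniformly in $\tau$, so we may differentiate under the integral:
\[
F''(\tau)=\Var_{\nu_\tau}(\sigma q+\partial_\tau J)-\E_{\nu_\tau}\partial_\tau^2J .
\]
Apply \eqref{eq:even} to $\psi=\sigma q+\partial_\tau J$. By \eqref{eq:convex}, the expression inside the supremum is at most
\[
\Big[4\sigma\langle Bz,w\rangle-2\rho\|w\|^2\Big]+\Big[2\langle\nabla_z\partial_\tau J,w\rangle-\langle\nabla_z^2J\,w,w\rangle\Big].
\]
The first bracket is at most $2\sigma^2\|Bz\|^2/\rho$. The second is at most $\partial_\tau^2J$, because the Hessian of $J$ is nonnegative on the vector $(w,-1)$. The measure $\nu_\tau$ is centered, so \eqref{eq:poincare} gives $\E_{\nu_\tau}\|Bz\|^2\le\|B\|_F^2/\rho$. Thus $F''\le2\sigma^2\|B\|_F^2/\rho^2$, and
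\begin{equation}\label{eq:Fupper}
F(1)\le\log m+th-\sigma\E_\pi q+\sigma^2\|B\|_F^2/\rho^2 .
\end{equation}

\textbf{Step 3: The end of the path.} By Markov's inequality, the event $\mathcal E=\{\zeta\le t\}$ has probability at least $\eps/(1+\eps)$. On $\mathcal E$ we have $e^{\beta(s_i+t)}\ge\sum_ke^{\beta s_k}$, so $e^{\beta(s_i+t)-J(z,1)}\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\E[q\mid\mathcal E]-\E q\le\sqrt{\Var q\cdot\frac{1-\Pr\mathcal E}{\Pr\mathcal E}}\le\sqrt{2/\eps}\,\|B\|_F .
\]
Restricting the expectation in $F(1)$ to $\mathcal E$ and using Jensen's inequality,
\[
F(1)\ge-\log(4/\eps)-\sigma\E q-\sigma\sqrt{2/\eps}\,\|B\|_F\ge-\eps^{-2}-\sigma\E q-\eps\sigma^2\|B\|_F^2 .
\]
The last step uses $\sqrt{2/\eps}\,b\le\eps b^2+1/(2\eps^2)$ and $\log(4/\eps)\le1/(2\eps^2)$. Comparing with \eqref{eq:Fupper}, and noting that $\rho^{-2}+\eps\le1+6\eps$, proves the lemma. \qed

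\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

Write $\ell=\log N$, so that $\kappa\ell/\eps\le\eps\Gamma(\ell)$. Theorems~\ref{thm:upper} and~\ref{thm:main} and inequality \eqref{eq:sandwich} give
\[
(1-201\eps)\Gamma(\ell)\le\G\le\G_*\le(1+16\eps)\Gamma(\ell),\qquad\Phi\le(1+17\eps)\Gamma(\ell).
\]
This proves (a).

(b) Suppose $D_i=\log(1/m_i)\ge\ell$. By \eqref{eq:key} and \eqref{eq:scale}, $\Phi\ge(1-200\eps)\sqrt{D_i/\ell}\;\Gamma(\ell)$. Hence
\[
D_i\le\Big(\frac{1+17\eps}{1-200\eps}\Big)^2\ell\le\min\{1+C\eps,\,2\}\,\ell .
\]

(c) Such a layer has $H\le\alpha\ell$. By Theorem~\ref{thm:upper}(a) and \eqref{eq:scale}, its gain is at most $(1+16\eps)\sqrt\alpha\,\Gamma(\ell)$.

(d) Let $Q$ attain $\Gamma(\ell)$ and write $v=v(Q)$. Both $c(Q)$ and $\Gamma(\ell)$ are at most $2\sqrt{\ell v}$. For each expert $i$, let $h_i$ be its value of $h$. Inequality \eqref{eq:apriori} with $D=2\ell$ gives $h_iv\le4\sqrt{\ell v}+6\ell/h_i$. Therefore
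\[
h_i\le6\sqrt{\ell/v}\le12\ell/\Gamma(\ell)\le12\eps\beta .
\]
The probability that the gate misses the largest norm is at most
\[
1-\E\max_ip_i\le\sum_i\E[p_i(1-p_i)]=\sum_im_ih_i/\beta\le12\eps .
\]
This proves (d). \qed

\subsection{Proof of Corollary~\ref{cor:shared}}\label{app:shared}

Here $\kappa=2$, and we write $\ell=\log N$. Let $\Gamma'$ be the function \eqref{eq:Gamma} for the reduced problem, which has eigenvalues $\lambda_{r_0+1},\dots,\lambda_d$ and width $r-r_0$. The shared directions add the same amount to every score, so the layer has the same gain as its reduced part. Theorem~\ref{thm:main} gives $\G\ge(1-200\eps)\Gamma'(\ell)-2\ell/\eps$.

Let $\tilde\Sigma$ be obtained from $\Sigma$ by lowering the top $r_0$ eigenvalues to $2$. Its target is $My$ for a contraction $M$. For every subspace $S$ we have $\operatorname{dist}(My,MS)\le\operatorname{dist}(y,S)$, and the risk of the best single expert is unchanged. So the optimal gain for $\tilde\Sigma$ is at least $\G_*$. Theorem~\ref{thm:upper}(a) gives $\G_*\le(1+15\eps)\tilde\Gamma(\ell)+2\ell/\eps$.

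It remains to compare $\tilde\Gamma$ with $\Gamma'$. Replacing $Q$ by its diagonal in an eigenbasis preserves $c$ and does not decrease $v$, so we may take $Q$ diagonal. Let $a=\sum_{j\le r_0}(1-Q_{jj})$. Since $a\le\sum_{j>r}Q_{jj}$, we can move mass $a$ from the entries $j>r$ so that the first $r_0$ entries equal one. This lowers $c$ by at least $a$ and lowers $v$ by at most $2a$. Hence
\[
\tilde\Gamma(\ell)\le\Gamma'(\ell)+\max_{a\ge0}\big(2\sqrt{2a\ell}-a\big)=\Gamma'(\ell)+2\ell .
\]
Combining the three bounds gives $\G\ge(1-215\eps)\G_*-4\ell/\eps-2\ell$, which implies the claim. \qed

\subsection{Proof of Theorem~\ref{thm:search}}\label{app:search}

If the search stops, Theorem~\ref{thm:main} applies. It remains to count the rotations.

\textbf{Step 1: Progress in one rotation.} By \eqref{eq:convex} at $\tau=0$, the law of $z$ under $\pi$ is even and its potential has Hessian at least $\rho I$. Applying \eqref{eq:poincare} to its exponential tilts shows that $\xi=\langle u,y\rangle$ and $\eta=\langle e,y\rangle$ are sub-Gaussian under $\pi$, with variance proxy $\kappa/\rho$. Hence $\chi=(\xi^2+\eta^2)/\kappa$ satisfies $\E_\pi e^{\chi/8}\le C$.

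Along a rotation, $s_i$ changes by at most $\kappa\chi$, and its first three derivatives are bounded by $4\kappa\chi$. The winning probability is therefore at most $pe^{\eps\chi}$. So for every angle the load is at most $Cm$, and
\[
|\varphi''|+|\varphi'''|\le C\kappa m\,\E_\pi\big[e^{\eps\chi}(1+\chi)^3\big]\le C\kappa m .
\]
Suppose $(u,e)$ violates Definition~\ref{def:stable} and $c_0$ is small enough. By Taylor's theorem, one of the angles $\pm c_0/r$ raises $\beta\Phi$ by at least $\eps m/(Cr^3)$.

\textbf{Step 2: The length of a phase.} A phase is the sequence of rotations applied to one chosen expert. Let $L=r+\log N$. Since $\E e^{\beta s_k}\le\rho^{-r/2}\le e^r$, we have $0\le\E\log\sum_ke^{\beta s_k}\le L$. It follows that $\log m\ge\E\log p\ge-L$.

Let $\omega=\E\log\frac1{1-p}$. During a phase the other experts are fixed, so $\omega$ and $\beta\Phi$ have the same increments. Since $p/(1-p)\le e^{\beta s_i}$, considering $p\le1/2$ and $p>1/2$ separately gives
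\[
p\le\log\frac1{1-p}\le2p(1+\beta s_i).
\]
Also $\E_\pi s_i\le\kappa r/\rho$ by \eqref{eq:poincare}. Hence $m\le\omega\le4rm$. Each rotation thus multiplies $\omega$ by at least $1+\eps/(Cr^4)$, while $e^{-L}\le\omega\le4r$. So a phase has at most $Cr^4L/\eps$ rotations.

\textbf{Step 3: The number of phases.} Every phase but the last ends with a load above $1/N$. By Step 1, its final rotation started from a load of at least $1/(CN)$, and so raised $\beta\Phi$ by at least $\eps/(CNr^3)$. Since $\beta\Phi$ never decreases and lies in an interval of length $L$, there are at most $CNr^3L/\eps$ phases. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Rescale $y$, $\beta$ and time so that $\lambda_1=1$. Let $Z=V^\top y$, with blocks $Z_i=V_i^\top y$, and let $R=V^\top\Sigma V$ be its covariance. On the set $\{\Vol>0\}$ we have $R\succeq V^\top\Pi V\succ0$. Each $p_i$ is a fixed function of $Z$.

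\textbf{Step 1: The derivative of the volume.} Let $A$ be the matrix with block rows $\E[p_iZ_iZ^\top]R^{-1}$. Let $\Lambda$ be block diagonal with blocks $\E[p_iZ_iZ_i^\top]$. Since $\E[y\mid Z]=\Sigma VR^{-1}Z$, the flow \eqref{eq:flow} reads
\[
\dot V^\top=AV^\top\Sigma-\Lambda V^\top .
\]
This vector field is smooth on $\{\Vol>0\}$, even for the noiseless gate, because the Gaussian density is smooth in $R\succ0$. Multiplying by $\Pi$ and using $\Sigma\Pi=\Pi$ gives $\dot V^\top\Pi=(A-\Lambda)V^\top\Pi$. Hence
\[
\frac{d}{dt}\log\Vol=2\tr(A-\Lambda)=2\sum_i\E\big[p_i\langle Z_i,(R^{-1}Z)_i-Z_i\rangle\big].
\]
Write the other blocks as $Z_{-i}=T_iZ_i+Y_i$, where $Y_i\sim\mathcal N(0,S_i)$ is independent of $Z_i$ and $S_i\succ0$. Then $(R^{-1}Z)_i=R_{ii}^{-1}Z_i-T_i^\top S_i^{-1}Y_i$. For $w\in\R^r$, define
\[
\psi_{i,w}(\tau)=\E\,p_i(w,\ \tau T_iw+Y_i),
\]
where the first argument of $p_i$ is block $i$. Differentiating the density of $Y_i$ gives $\psi_{i,w}'(1)=\E[p_i\langle T_iw,S_i^{-1}Y_i\rangle\mid Z_i=w]$. Therefore
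\begin{equation}\label{eq:vol}
\frac12\frac{d}{dt}\log\Vol=\sum_i\E\big[p_i\langle Z_i,(R_{ii}^{-1}-I)Z_i\rangle\big]-\sum_i\E\,\psi'_{i,Z_i}(1).
\end{equation}

\textbf{Step 2: Positivity.} Since $R_{ii}\preceq I$, the first sum is nonnegative. As $Z$ has a positive density, it vanishes only if every $R_{ii}=I$.

Fix $w\ne0$. For each of the three gates, $p_i(w,\cdot)$ is even and log-concave, and it tends to zero at infinity. By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave (see \cite{bl}). So the positive, even function $\psi_{i,w}$ is log-concave, and $\psi_{i,w}'(1)\le0$. If equality holds, then $\psi_{i,w}$ is constant on $[-1,1]$. It is a Gaussian convolution and hence real analytic, so it is then constant on $\R$. This is impossible when $T_iw\ne0$, because in that case $\psi_{i,w}$ tends to zero at infinity.

Thus \eqref{eq:vol} is nonnegative, and it vanishes only if all $R_{ii}=I$ and all $T_i=0$, that is, only if $R=I$. In that case the columns of $V$ lie in the top eigenspace and $\Vol=1$.

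\textbf{Step 3: Convergence.} The flow stays in the compact set $\{\Vol\ge\Vol(0)\}$, so it exists for all time. For $\alpha<1$, the right side of \eqref{eq:vol} is continuous and positive on the compact set $\{\Vol(0)\le\Vol\le\alpha\}$. The flow therefore leaves this set in finite time, and $\Vol\to1$.

Now $V^\top\Pi V\preceq R\preceq V^\top V$ and $\tr V^\top V=Nr$. By compactness and the equality case of the arithmetic--geometric mean inequality, all three matrices tend to $I$. By symmetry, each load tends to $1/N$. Moreover, $\E\max_i\|Z_i\|^2$ tends to the expected maximum of $N$ independent $\chi^2_r$ variables.

This limit is optimal. The Gaussian correlation inequality \cite{royen} states that, under a centered Gaussian law, the probability of an intersection of symmetric convex sets is at least the product of their probabilities. For any rank-$r$ projections $P_i'$ and any $t\ge0$, it gives
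\[
\Pr\Big(\max_i\|P_i'y\|^2\le t\Big)\ge\prod_i\Pr\big(\|P_i'y\|^2\le t\big)\ge\Pr(\chi_r^2\le t)^N ,
\]
where the last step uses $\Sigma\preceq I$. By \eqref{eq:pyth}, no layer has a larger gain than the limit. \qed

\end{document}
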